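\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A non asymptotic Sanov theorem under negative association, with application to robust estimation and probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernoff bounds for monotone statistics remain valid under negative association. We show that, at high confidence, they are essentially all that this assumption guarantees. For $n$ real observations with a common continuous marginal, the worst-case deviations of the empirical distribution are governed by the Kullback--Leibler divergence with its variational formula restricted to monotone functions. The upper bound holds for all negatively associated samples, and the lower bound is realized by exchangeable, conditionally negatively associated ones. The two exponents agree to first order when they are large compared with $\log^2n$.

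We then consider any real parameter in any model whose densities satisfy a mild two-sided bound, with up to $n/3$ outliers. When $\log^2 n\ll\log(1/\delta)=O(n)$, the minimax error at confidence $1-\delta$ lies between the values of one modulus of continuity at $(1\pm o(1))\log(1/\delta)$. For smooth functions of probability weighted moments, we compute the exact local minimax constant for moderate deviations, without outliers and with slightly more than two moments. It equals the classical standard deviation for expected order statistics, and is strictly larger for $L$-moments of order at least two and for the tail index functional. An appendix shows that negative association slows down pointwise density estimation by a power of $n$, even at fixed confidence.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be real-valued random variables with a common continuous distribution function $F$. They are negatively associated (NA) if any two bounded, coordinate-wise non-decreasing functions of disjoint sub-samples have non-positive covariance \citep{JP83}. They are conditionally negatively associated (CNA) if this also holds, almost surely, given the values of any sub-sample \citep[see][]{Pem00}. Negative association implies that
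\begin{equation}\label{eq:product}
E\Big(\prod_{i=1}^n\phi(X_i)\Big)\leq\Big(\int\phi\,dF\Big)^n\qquad\text{for every monotone }\phi\geq0 .
\end{equation}
Many inequalities for sums therefore carry over from independent and identically distributed (i.i.d.) samples \citep[see, e.g.][]{DR98,Shao00}, and negative dependence is often regarded as harmless.

\citet{BNT23} used this property in robust estimation. Their motivation was the probability weighted moments (PWMs) of extreme value analysis, that is, the expected order statistics
\[
\theta_{k:m}(F)=\int_0^1F^{-1}(u)\,b_{k,m}(u)\,du,\qquad b_{k,m}(u)=k\binom mk u^{k-1}(1-u)^{m-k}.
\]
They proved sub-Gaussian bounds for a median of $U$-statistics, showed that these bounds resist outliers, and extended the uncontaminated ones to exchangeable CNA samples when the kernel is non-decreasing. Order statistics are such kernels. However, scale and shape parameters are built from differences of PWMs, and most other parameters have no monotonicity at all. One would like to know whether this restriction comes from the proof or from the problem and, more generally, what accuracy can be reached from a CNA sample.

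For i.i.d.\ data, such questions are governed at high confidence by the theorem of \citet{San57}. To our knowledge, no counterpart is available under negative association. The statistical literature mostly bounds the error of given procedures, for instance in multiple testing \citep{CRW22} or, under additional conditions on the dependence, in density estimation \citep{Rou00}. A converse requires NA laws that behave worse than independent ones. They are hard to produce, since an inequality must be checked for every pair of monotone functions, and mixtures of NA laws are in general not NA \citep{RK23}.

In this work, we identify the rate function that replaces the Kullback--Leibler divergence. It is defined in Section~\ref{sec:est}, together with the estimator that it suggests. Section~\ref{sec:main} contains our main result, a two-sided Sanov theorem whose remainder is negligible for exponents much larger than $\log^2n$. In this range, and under a mild condition on densities, we deduce that the estimator is optimal for every real parameter. We also show that sums of monotone functions attain the best error exponent in testing two such densities. Section~\ref{sec:pwm} gives exact local constants for PWMs and the tail index. Proofs are gathered in Section~\ref{sec:proofs}. Their key step is Lemma~\ref{lem:plant}: a configuration can be planted in a CNA sample with nearly the smaller of the probabilities that an i.i.d.\ sample lies above it or below it. The appendix gives a lower bound for NA samples that also applies at fixed confidence.

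\section{Monotone likelihood estimators}\label{sec:est}

We identify laws on $\R$ with their distribution functions and write $[n]=\{1,\dots,n\}$. For $x\in\R^n$, let $x_{(1)}\leq\dots\leq x_{(n)}$ be the ordered coordinates and $M_x$ their empirical distribution.

\begin{definition}
For two laws $M$ and $F$, with $F$ continuous, let
\[
D_\uparrow(M\|F)=\sup_\psi\Big\{\int\psi\,dM-\log\int\e^\psi dF\Big\},
\]
where $\psi$ ranges over bounded non-decreasing functions. Define $D_\downarrow$ in the same way with non-increasing functions. The monotone divergence is $D=\max(D_\uparrow,D_\downarrow)$. For $x\in\R^n$, we set $\ell_F(x)=nD(M_x\|F)$.
\end{definition}

Without the monotonicity constraint, this is the Donsker--Varadhan formula, so that $D\leq\mathrm{KL}$. Restrictions of that formula to other classes are studied by \citet{Bir22}. While $\mathrm{KL}(M_x\|F)$ is always infinite, $\ell_F(x)$ is finite as soon as all $F(x_i)$ lie in $(0,1)$. It is the maximal log-likelihood of a monotone density fitted to these values, as in \citet{Gre56}.

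Let $\mathcal F$ be a set of continuous laws and $T:\mathcal F\to\R$ an arbitrary parameter. We use the contamination scheme of \citet{LL19}. The set $[n]$ is the disjoint union of two unknown, non-random sets $\mathcal I$ and $\mathcal O$, with $|\mathcal O|\leq s$ for a known integer $s$. The inliers $(X_i)_{i\in\mathcal I}$ have a common marginal $F\in\mathcal F$, and the outliers are arbitrary.

Say that $F$ is $t$-compatible with $x\in\R^n$ if $\ell_F(x_I)<t$ for some sub-vector $x_I$ of length $n-s$. Let
\[
\Theta_t(x)=\{T(F):F\in\mathcal F\text{ is $t$-compatible with }x\}.
\]
The monotone likelihood estimator and the associated modulus of continuity are
\[
\hat\theta_t(x)=\frac{\inf\Theta_t(x)+\sup\Theta_t(x)}2,\qquad
\omega(t)=\frac12\sup_{x\in\R^n}\mathrm{diam}\,\Theta_t(x).
\]
We set $\hat\theta_t(x)=0$ if $\Theta_t(x)$ is empty or unbounded, and $\mathrm{diam}\,\emptyset=0$. The sets $\{\ell_F<t\}$ are open by Lemma~\ref{lem:blocks}, so $\hat\theta_t$ is measurable. Testing with balls of the rate function is an idea of \citet{Hoe65}, and the use of a modulus follows \citet{DL91}.

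\section{Deviation bounds and optimality of monotone likelihood estimators}\label{sec:main}

Our main result states that $\ell_F$ measures how unlikely a sample is under the least favourable negative dependence.

\begin{proposition}\label{prop:sanov}
There is a universal constant $C$ such that the following holds for all $n\geq2$, $t\geq0$ and continuous $F$, with $\Delta_n(t)=C(\sqrt t+\log n)\log(n+t)$.
\begin{enumerate}
\item[(i)] Every NA sample $X=(X_1,\dots,X_n)$ with marginal $F$ satisfies
\[
\pr\big(\ell_F(X)\geq t\big)\leq\e^{-t+\Delta_n(t)} .
\]
\item[(ii)] Let $x\in\R^n$ satisfy $\ell_F(x)\leq t$, and let $\eps=\e^{-t-\Delta_n(t)}$. There is an exchangeable CNA sample with marginal $F$ such that
\[
\pr\Big(\max_{i\in[n]}|F(X_{(i)})-F(x_{(i)})|\leq\eps\Big)\geq\eps .
\]
\end{enumerate}
\end{proposition}

Since $\Delta_n(t)=o(t)$ when $t/\log^2n\to\infty$, the exponent is exact for all moderate and large deviations above that level. The statistical converse needs a condition on densities, because two mutually singular laws can be close for $D$ and yet be told apart from one observation. Write $d_F=\min(F,1-F)$.

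\begin{definition}
For $\kappa\geq1$, a law $F$ is $\kappa$-regular if it has a density $f$ such that $d_F^{\,\kappa}\leq f\leq d_F^{-\kappa}$ wherever $d_F>0$.
\end{definition}

Neither smoothness nor a common support is required. Densities bounded above and below on an interval are regular. So is the generalized extreme value law with shape $\xi$ and scale $\sigma$, for which $f=\sigma^{-1}F(-\log F)^{1+\xi}$ and one may take $\kappa=2+|\xi|+|\log_2\sigma|$.

Let $R_{\rm NA}(\delta)$ be the infimum of the numbers $r$ for which some estimator satisfies $\pr(|\hat\theta-T(F)|>r)\leq\delta$, for all $F\in\mathcal F$ and all contaminated samples with NA inliers. Define $R_{\rm CNA}(\delta)$ likewise, with exchangeable CNA inliers. Clearly $R_{\rm CNA}\leq R_{\rm NA}$.

\begin{proposition}\label{prop:minimax}
Let $\mathcal F$ be any set of $\kappa$-regular laws and $T:\mathcal F\to\R$ any parameter. Let $n\geq3$, $s\leq n/3$ and $\delta\in[\e^{-\kappa n},1)$. Set
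\[
t_\pm=\big(\sqrt{\log(1/\delta)}\pm C_\kappa\log n\big)^2,
\]
for a suitable $C_\kappa$ depending only on $\kappa$. For every $F\in\mathcal F$ and every contaminated sample with NA inliers,
\[
\pr\big(|\hat\theta_{t_+}-T(F)|>\omega(t_+)\big)\leq\delta .
\]
If moreover $\log(1/\delta)\geq C_\kappa^2\log^2n$, then
\[
\omega(t_-)\leq R_{\rm CNA}(\delta)\leq R_{\rm NA}(\delta)\leq\omega(t_+).
\]
\end{proposition}

The model need not be convex or of small dimension, and $T$ need not be linear or continuous. The next result explains the role of monotonicity: under negative association, a monotone sum takes the place of the log-likelihood ratio.

\begin{proposition}\label{prop:test}
Let $F$ and $G$ be $\kappa$-regular, and let
\[
\mathcal C=\inf_M\max\{D(M\|F),D(M\|G)\}.
\]
Let $e_n$ be the minimax error probability for testing the marginal $F$ against the marginal $G$, without outliers, over NA samples or over exchangeable CNA samples. In both cases, $-n^{-1}\log e_n\to\mathcal C$. Moreover, for each $r\in(0,\mathcal C)$, there is a bounded monotone $\psi$ such that the test rejecting $F$ when $\sum_i\psi(X_i)\geq nr$ has both error probabilities at most $\e^{-nr}$, for all $n$ and all NA samples.
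\end{proposition}

\begin{remark}
The upper bounds only use \eqref{eq:product}. The same conclusions thus hold for every notion of dependence lying between exchangeable CNA and negative orthant dependence. They are worst-case statements, and a known design such as sampling without replacement may behave better. We do not determine the minimax error of a general parameter when $\log(1/\delta)=O(\log^2n)$, nor do we study the cost of computing $\hat\theta_t$.
\end{remark}

\section{Optimal constants for PWMs and the tail index}\label{sec:pwm}

Fix a $\kappa$-regular law $F_0$ with density $f_0$ and $\int\sqrt{d_{F_0}(z)}\,dz<\infty$. This holds if $F_0$ has a moment of order larger than two, as do generalized extreme value laws with $\xi<1/2$. Consider
\[
T(F)=H\big(\theta_{k_1:m_1}(F),\dots,\theta_{k_r:m_r}(F)\big),
\]
where $H$ is continuously differentiable near the PWMs of $F_0$. Let $J=\sum_j\partial_jH\,b_{k_j,m_j}$, with derivatives taken at that point, and let $J_+$ and $J_-$ be its positive and negative parts. For $X$ with law $F_0$, set
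\[
\psi_\pm(x)=\int_0^xJ_\pm(F_0(z))\,dz,\qquad\sigma_\pm^2=\var\big(\psi_\pm(X)\big).
\]
Up to a constant, $\psi_+-\psi_-$ is the influence function of $T$. Its variance $\sigma^2$ is the asymptotic variance of the usual PWM estimator on i.i.d.\ data.

\begin{proposition}\label{prop:pwm}
Let $s=0$, and let $\mathcal F_n$ be the set of laws whose density satisfies $|f-f_0|\leq a_nf_0$, with $a_n\to0$. If $\log^2n\ll\log(1/\delta_n)\ll na_n^2$, then $R_{\rm CNA}(\delta_n)$ and $R_{\rm NA}(\delta_n)$ both equal
\[
\big(\sigma_++\sigma_-+o(1)\big)\sqrt{\frac{2\log(1/\delta_n)}n}\,.
\]
This accuracy is attained by the monotone likelihood estimator.
\end{proposition}

For $T=\theta_{k:m}$, we have $J\geq0$. The constant is then $\sigma$, and $\sigma^2$ is the variance factor $m^2v_1$ of \citet{BNT23} in the i.i.d.\ case.

If $J$ changes sign, then $\sigma^2\leq\sigma_+^2+\sigma_-^2<(\sigma_++\sigma_-)^2$, since $\psi_+(X)$ and $\psi_-(X)$ have non-negative covariance. No estimator then attains the classical variance factor over CNA samples. This is the case for every location invariant parameter with $J\neq0$, because $\int_0^1J=0$. It covers the $L$-moments of order at least two and the tail index functional
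\[
\xi(F)=\log_2\frac{\theta_{4:4}-\theta_{2:2}}{\theta_{2:2}-\theta_{1:1}},\qquad\text{for which}\qquad
J(u)=\frac{4u^3-2u-2^\xi(2u-1)}{(\theta_{4:4}-\theta_{2:2})\log2}\,.
\]
For example, for the $L$-scale $\theta_{2:2}-\theta_{1:1}$ at the uniform law, $\sigma^2=1/180$ and $\sigma_\pm^2=13/2880$. The variance factor is multiplied by $13/4$.

\section{Proofs}\label{sec:proofs}

The constant $C$ may change from line to line. It is universal, except in the proof of Proposition~\ref{prop:minimax}, where it depends on $\kappa$. Statements on $D_\uparrow$ follow from those on $D_\downarrow$ by reflection.

We start with Grenander's formula and a way to coarsen it. For $0=u_0<u_1\leq\dots\leq u_n\leq1$, let $(c_i)_{0\leq i\leq n}$ be the greatest convex minorant of $(u_i)$. Put $y_i=n(c_i-c_{i-1})$ and $\ell^\downarrow(u)=-\sum_i\log y_i$. The $y_i$ are positive, non-decreasing in $i$ and continuous in $u$. Also, $c_i=u_i$ whenever $i=n$ or $y_i<y_{i+1}$.

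\begin{lemma}\label{lem:blocks}
If $u_i=F(x_{(i)})$, then $nD_\downarrow(M_x\|F)$ equals $\ell^\downarrow(u)$ when $u_1>0$, and is infinite otherwise.

Suppose that $\ell^\downarrow(u)\leq t$, and let $\eta\in(0,1]$. Then $\e^{-t-1}\leq y_i\leq n$, and $[n]$ splits into $K\leq C\log(n+t)/\eta$ intervals, called blocks, with $c_i=u_i$ at the right end of each. Moreover, if on each block the vector $z$ has the same sum as $y$ and entries between the extreme entries of $y$, then
\begin{equation}\label{eq:blocks}
\Big|\sum_i\log z_i-\sum_i\log y_i\Big|\leq\eta t+1 .
\end{equation}
\end{lemma}

\begin{proof}
If $u_1=0$, take for $\psi$ large multiples of $\mathbf 1_{\{F=0\}}$. Otherwise, let $\psi$ be non-increasing with $\int\e^\psi dF=1$, and put $\phi_i=\e^{\psi(x_{(i)})}$. Summation by parts and the inequality between arithmetic and geometric means give
\[
1\geq\sum_i\phi_i(u_i-u_{i-1})\geq\sum_i\phi_i(c_i-c_{i-1})\geq\Big(\prod_i\phi_iy_i\Big)^{1/n}.
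\]
Hence $nD_\downarrow\leq\ell^\downarrow$. Conversely, let $\phi$ equal $1/y_i$ on $(c_{i-1},c_i]$, $1/y_1$ at zero, and $0$ beyond $c_n$. This is a non-increasing density. If $j$ is the last index with $y_j=y_i$, then $u_i\leq u_j=c_j$, so $\phi(u_i)\geq1/y_i$. Taking $\psi=\log(\phi(F)+a)$ with $a\downarrow0$ gives equality.

Let $h(y)=y-1-\log y\geq0$. Since $\sum_iy_i\leq n$, we have $\sum_ih(y_i)\leq t$, and the bounds on $y_i$ follow. Form one block with the indices such that $nh(y_i)\leq1$. Group the others according to the sign of $y_i-1$ and to the integer $k$ such that $(1+\eta)^{k-1}<nh(y_i)\leq(1+\eta)^k$. These groups are intervals, they do not separate equal values of $y$, and their number is as stated. Finally, $|h(z_i)-h(y_i)|\leq\eta h(y_i)+1/n$. Summing over $i$ gives \eqref{eq:blocks}, because $\sum_iz_i=\sum_iy_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sanov}(i)]
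Let $\eta=\log(n+t)/\sqrt t$. The bound is trivial unless $\eta\leq1$.

Consider first a vector $u$ with $\ell^\downarrow(u)=t$. Let $1/a_k$ be the average of $y$ over the $k$-th block, and let $b_k$ be the value of $u$ at its right end. Then $\phi=\max_ka_k\mathbf 1_{[0,b_k]}$ is a non-increasing density, and \eqref{eq:blocks} gives
\begin{equation}\label{eq:large}
\prod_i\phi(u_i)\geq\e^{t-\eta t-1}.
\end{equation}
Round each $a_k$ and $b_k$ up to an integer power of $\e^{1/n}$. This preserves \eqref{eq:large} and leaves $\int\phi\leq\e^{2/n}$. As $a_k\in[1/n,\e^{t+1}]$ and $b_k\in[\e^{-t-1}/n,1]$, the rounded functions belong to a fixed family of cardinality at most $\exp(C\log^2(n+t)/\eta)$.

If $\ell^\downarrow(u)>t$, move $u$ along the segment towards $(1,\dots,1)$, where $\ell^\downarrow$ vanishes, until $\ell^\downarrow=t$. The function attached to that point is non-increasing, so it satisfies \eqref{eq:large} at $u$ too. By \eqref{eq:product}, Markov's inequality and a union bound,
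\[
\pr\big(nD_\downarrow(M_X\|F)\geq t\big)\leq\exp\big(-t+\eta t+3+C\log^2(n+t)/\eta\big).
\]
Adding the same bound for $D_\uparrow$ completes the proof.
\end{proof}

The converse rests on three lemmas. For i.i.d.\ uniform variables $U_1,\dots,U_n$, let $p_F(x)$ be the smaller of
\[
\pr\big(U_{(i)}\leq F(x_{(i)})\text{ for all }i\big)\quad\text{and}\quad\pr\big(U_{(i)}\geq F(x_{(i)})\text{ for all }i\big).
\]

\begin{lemma}\label{lem:boundary}
If $\ell_F(x)\leq t$, then $p_F(x)\geq\exp\{-t-C(\sqrt t+\log n)\log(n+t)\}$.
\end{lemma}

\begin{proof}
We treat the first probability, using Lemma~\ref{lem:blocks} with $\eta=\min(1,\log(n+t)/\sqrt t)$. On each block, replace $y$ by a vector $(a,\dots,a,c,b,\dots,b)$ with the same sum, where $a$ and $b$ are the extreme entries of $y$ on the block and $a\leq c\leq b$. The resulting vector $z$ has smaller partial sums, so $w_i:=\sum_{j\leq i}z_j/n\leq c_i\leq u_i$.

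The vector $z$ consists of at most $3K$ constant runs, of lengths $n_j$. The values of $w$ at their ends delimit consecutive intervals of $[0,1]$. The probability that the $j$-th interval receives exactly $n_j$ of the $U_i$, for all $j$, is
\[
\frac{n!}{n^n}\prod_j\frac{n_j^{n_j}}{n_j!}\prod_iz_i\geq\prod_j\frac1{\e\sqrt{n_j}}\prod_iz_i .
\]
For $k$ uniform variables, the probability that the $i$-th smallest is at most $i/k$ for all $i$ equals $(k+1)^{k-1}/k^k\geq1/k$, by the count of parking functions \citep{KW66}. Applying this in each interval and using \eqref{eq:blocks},
\[
\pr\big(U_{(i)}\leq w_i\text{ for all }i\big)\geq(\e n^{3/2})^{-3K}\e^{-t-\eta t-1}.\qedhere
\]
\end{proof}

Next we need a law that is almost i.i.d.\ but satisfies the NA inequalities with a margin. Strictly NA laws also appear in the topological study of \citet{RK23}. We use a Farlie--Gumbel--Morgenstern copula \citep[see][]{JK75}. By integration over level sets, negative association need only be checked on non-decreasing indicator functions.

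\begin{lemma}\label{lem:base}
For $n\geq2$ and every continuous law $F$, there is an exchangeable CNA law $\Pi_0\geq\frac{15}{16}F^{\otimes n}$ with marginal $F$ and the following property. If $\phi$ and $\chi$ are non-decreasing indicator functions of disjoint sub-samples, with means $\alpha$ and $\beta$ under $\Pi_0$, then
\[
\cov_{\Pi_0}(\phi,\chi)\leq-\frac{\alpha(1-\alpha)\beta(1-\beta)}{8n^4}.
\]
\end{lemma}

\begin{proof}
Since $F^{-1}$ is strictly increasing, we may assume that $F$ is uniform on $[0,1]$. Let $w_i=2u_i-1$ and $\gamma=1/(2n^4)$, and let $\Pi_0$ have density $1-\gamma\sum_{i<j}w_iw_j$. This density is symmetric, has uniform marginals and lies in $[15/16,17/16]$.

Let $S,A,B$ be disjoint subsets of $[n]$, and write $W_A=\sum_{i\in A}w_i$. Given $u_S$, the density of $(u_A,u_B)$ is
\[
1-\gamma'(Q_A+Q_B+W_AW_B),\qquad Q_A=W_SW_A+\sum_{i<j\text{ in }A}w_iw_j ,
\]
where $0<\gamma'\leq2\gamma$, and $\gamma'=\gamma$ if $S$ is empty. The functions $Q_A$ and $W_A$ have Lebesgue integral zero. Hence the conditional covariance of $\phi(u_A)$ and $\chi(u_B)$ is exactly
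\[
-\gamma'\int\phi W_A\int\chi W_B-\gamma'^2\int\phi Q_A\int\chi Q_B ,
\]
all integrals being with respect to Lebesgue measure.

Let $a=\int\phi$ and $b=\int\chi$. As a function of $u_i$ alone, $\phi$ is the indicator of an interval with endpoints $\tau$ and $1$. Thus $\int\phi w_i\,du_i=\tau(1-\tau)$, which is its variance in that coordinate. The Efron--Stein inequality then gives $\int\phi W_A\geq a(1-a)$. On the other hand, $|Q_A|\leq n^2/2$, so
\[
\Big|\int\phi Q_A\Big|=\Big|\int(\phi-a)Q_A\Big|\leq n^2a(1-a).
\]
The covariance is therefore at most $-\gamma'(1-\gamma'n^4)a(1-a)b(1-b)\leq0$, which proves CNA. For empty $S$, the prefactor is $1/(4n^4)$. The stated bound follows since $(17/16)^4\leq2$.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $n\geq2$, $F$ be continuous, $0<p\leq p_F(x)$ and $0<\eps\leq p/(100n^4)$. Let $S_1,\dots,S_n$ be Borel sets, contained in pairwise disjoint intervals, such that
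\[
F(S_i)\geq\eps/n\qquad\text{and}\qquad|F(z)-F(x_i)|\leq p/(4n^2)\quad\text{for }z\in S_i .
\]
Let $\mu$ be the law of independent draws from the laws $F(\cdot\,|\,S_i)$, listed in uniformly random order. For every event $\mathcal E\subset\R^n$, there is an exchangeable CNA law $\Pi$ with marginal $F$ such that $\Pi(\mathcal E)\geq\eps\mu(\mathcal E)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Map $S_i$ to a circle of length one by the distribution function of $F(\cdot\,|\,S_i)$. Independently for each $i$, let $S_i'\subset S_i$ be the preimage of a uniformly rotated arc of length $\eps/(nF(S_i))$. Then $F(S_i')=\eps/n$. Define $\nu$ like $\mu$, with $S_i'$ in place of $S_i$. The average of $\nu$ over rotations is $\mu$, so we may fix rotations for which $\nu(\mathcal E)\geq\mu(\mathcal E)$.

Let $S'=\bigcup_iS_i'$, let $\Pi_0$ be given by Lemma~\ref{lem:base} for the marginal $F(\cdot\,|\,\R\setminus S')$, and set
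\[
\Pi=(1-\eps)\Pi_0+\eps\nu .
\]
This law is exchangeable, has marginal $F$, and satisfies $\Pi(\mathcal E)\geq\eps\mu(\mathcal E)$.

\emph{Conditional laws.} A uniform permutation is NA \citep{JP83}. The sets $S_i'$ are ordered on the line, so integrating out the positions within them shows that $\nu$ is NA. Its conditional laws are of the same form, so $\nu$ is CNA. Under $\Pi$, any single coordinate reveals the component of the mixture, according to whether it lies in $S'$. Hence $\Pi$ is NA given any non-empty sub-sample. It remains to prove that $\Pi$ itself is NA.

\emph{Monotone events.} Let $\mathcal A$ be the event that $F(X_{(i)})>F(x_{(i)})+p/(4n^2)$ for all $i$. The probability that some $U_j$ falls in one of $n$ given intervals of length $p/(4n^2)$ is at most $p/4$. So $F^{\otimes n}(\mathcal A)\geq3p/4$, and
\[
\Pi_0(\mathcal A)\geq\tfrac{15}{16}(3p/4-n\eps)\geq p/2 .
\]
After sorting, every point of $\mathcal A$ dominates every point of $\prod_iS_i'$. Let $\mathcal U$ be an increasing event, and average its indicator over all permutations of the coordinates. The result is symmetric and non-decreasing, so it is at least $\nu(\mathcal U)$ on $\mathcal A$. Since $\Pi_0$ is exchangeable,
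\begin{equation}\label{eq:dom}
\nu(\mathcal U)\leq(2/p)\,\Pi_0(\mathcal U).
\end{equation}
By reflection, the same holds for decreasing events.

\emph{Covariances.} Take $\phi,\chi,\alpha,\beta$ as in Lemma~\ref{lem:base}. Put $V=\alpha(1-\alpha)\beta(1-\beta)$ and $q=(E_\nu\phi-\alpha)(E_\nu\chi-\beta)$. We have
\[
\cov_\Pi(\phi,\chi)=(1-\eps)\cov_{\Pi_0}(\phi,\chi)+\eps\,\cov_\nu(\phi,\chi)+\eps(1-\eps)q .
\]
If $q\leq0$, all three terms are non-positive. If $q>0$, the last two add up to at most $\eps E_\nu[(\phi-\alpha)(\chi-\beta)]$. The integrand is non-positive unless $\phi=\chi$, so
\[
E_\nu[(\phi-\alpha)(\chi-\beta)]\leq(1-\alpha)(1-\beta)\,\nu(\phi=\chi=1)+\alpha\beta\,\nu(\phi=\chi=0).
\]
The first event is increasing and has $\Pi_0$-probability at most $\alpha\beta$. The second is decreasing and has $\Pi_0$-probability at most $(1-\alpha)(1-\beta)$. By \eqref{eq:dom}, the right-hand side is at most $4V/p$. Therefore
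\[
\cov_\Pi(\phi,\chi)\leq V\Big(-\frac{1-\eps}{8n^4}+\frac{4\eps}p\Big)\leq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sanov}(ii)]
Let $p=p_F(x)$. By Lemma~\ref{lem:boundary}, $\eps\leq p/(100n^4)$ if the constant in $\Delta_n$ is large enough. Since $p\leq n\,d_F(x_i)$, each interval $[F(x_i)-\eps,F(x_i)+\eps]$ lies in $[0,1]$. It contains at least $n$ open cells of the grid of mesh $\eps/n$, so we can choose a distinct cell for each $i$. Apply Lemma~\ref{lem:plant} to the preimages of these cells under $F$. The event in (ii) has $\mu$-probability one.
\end{proof}

The statistical results require some stability properties of $\ell_F$.

\begin{lemma}\label{lem:stable}
Let $F$ be continuous and $x\in\R^n$.
\begin{enumerate}
\item[(a)] For $\lambda>0$, at most $2(\ell_F(x)+1)/\lambda$ indices satisfy $d_F(x_i)<\e^{-\lambda}/n$.
\item[(b)] Replacing $r$ coordinates of $x$ by a value $z$ increases $\ell_F(x)$ by at most $1+r\log(n/d_F(z))$.
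\item[(c)] If $d_F(x_i)\geq\tau>0$ for all $i$, then, for every law $M$,
\[
\ell_F(x)\leq nD(M\|F)+1+n\|M_x-M\|_\infty\log(n/\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\psi=\lambda\mathbf 1_{\{F<\e^{-\lambda}/n\}}$, for which $n\log\int\e^\psi dF\leq1$, and its analogue in the upper tail.

Now let $\psi$ be monotone with $\int\e^\psi dF=1$, so that $\psi\leq\log(1/d_F)$. The function $\psi'=\max(\psi,-\log n)$ is monotone and satisfies $n\log\int\e^{\psi'}dF\leq1$. The sum of $\psi$ over the modified vector is at most $\sum_i\psi'(x_i)+r\log(n/d_F(z))$, which gives (b).

For (c), let $\psi''=\min(\psi',\log(1/\tau))$. It dominates $\psi$ at every $x_i$, has total variation at most $\log(n/\tau)$, and satisfies $\int\psi''dM\leq D(M\|F)+1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Since $\log(1/\delta)\leq\kappa n$, we have $\Delta_n(t_+)\leq C_\kappa\sqrt{t_+}\log n$ for $C_\kappa$ large enough, and then $t_+-\Delta_n(t_+)\geq\log(1/\delta)$. Apply Proposition~\ref{prop:sanov}(i) to $n-s$ of the inliers. With probability at least $1-\delta$, the set $\Theta_{t_+}(X)$ contains $T(F)$. This proves the upper bounds.

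For the lower bound, put $t=t_-\leq\kappa n$. Let $F,G\in\mathcal F$, with densities $f,g$, be $t$-compatible with the same $x$, through index sets $I$ and $I'$. We must show that $R_{\rm CNA}(\delta)\geq|T(F)-T(G)|/2$.

\emph{Removing extreme coordinates.} We have $|I\cap I'|\geq n/3$. By Lemma~\ref{lem:stable}(a) with $\lambda=13(\kappa+1)$, all but at most $4n/13$ of these indices satisfy $d_F(x_i),d_G(x_i)\geq\e^{-\lambda}/n$. Let $z$ be one such coordinate.

Next let $\tau=\e^{-\sqrt{t+1}}/n$ or $\tau=\e^{-\lambda}/n$, whichever is smaller. By (a) again, at most $4\sqrt{t+1}$ indices satisfy either $i\in I$ and $d_F(x_i)<\tau$, or $i\in I'$ and $d_G(x_i)<\tau$. Replace these coordinates by $z$. By (b), $\ell_F(x_I)$ and $\ell_G(x_{I'})$ are now at most $t+C(\sqrt t+1)\log n$. By Lemma~\ref{lem:boundary}, the number
\[
p=\exp\{-t-C(\sqrt t+\log n)\log n\}
\]
is at most $p_F(x_I)$, $p_G(x_{I'})$ and $\tau$, for $C$ large enough.

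\emph{Choosing common sets.} Let $B=(2/\tau)^\kappa$ and $w=p/(4n^3B)$. By regularity, $1/B\leq f\leq B$ wherever $d_F\geq\tau/2$. Hence, for $i\in I$, these bounds hold on $[x_i-nw,x_i+nw]$, and $|F-F(x_i)|\leq p/(4n^2)$ there. The same is true of $G$ for $i\in I'$. As in the proof of Proposition~\ref{prop:sanov}(ii), choose disjoint intervals of length $w$, one inside each $[x_i-nw,x_i+nw]$.

For $i\notin I\cap I'$, let $S_i$ be the $i$-th interval. For $i\in I\cap I'$, we have $|\log(g/f)|\leq2\log B$ on that interval. Let $S_i$ be a subset of it, of Lebesgue measure at least $w/(4n\log B+1)$, on which $\log(g/f)$ varies by at most $1/n$. Then Lemma~\ref{lem:plant} applies to both $(F,x_I)$ and $(G,x_{I'})$, with
\[
\eps=\frac{w}{100nB(4n\log B+1)}\geq\exp\{-t-C(\sqrt t+\log n)\log n\}.
\]
As $\log(1/\delta)=(\sqrt t+C_\kappa\log n)^2$, we have $\eps>4\delta$ for $C_\kappa$ large enough.

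\emph{Comparing the two hypotheses.} Let $P_i=F(\cdot\,|\,S_i)$ for $i\in I$, and $P_i'=G(\cdot\,|\,S_i)$ for $i\in I'$. Outside $I\cap I'$, complete these definitions so that $P_i=P_i'$, using a point mass when $i\notin I\cup I'$. Let $P$ and $P'$ be the corresponding product laws, with coordinates randomly permuted. Since $P_i\leq\e^{1/n}P_i'$ for all $i$, we have $P\leq\e P'$.

Take any estimator $\hat\theta$ and any $r<|T(F)-T(G)|/2$. The events $\mathcal E=\{|\hat\theta-T(F)|>r\}$ and $\mathcal E'=\{|\hat\theta-T(G)|>r\}$ cover $\R^n$, so $P(\mathcal E)+\e P'(\mathcal E')\geq1$. One of these two probabilities is thus at least $1/4$. Suppose that it is the first, the other case being identical.

Under $P$, condition on the set $\mathcal I$ of positions taken by the indices in $I$, and on the values at the other positions. The coordinates in $\mathcal I$ then follow the law $\mu$ of Lemma~\ref{lem:plant}. So, for some fixed $\mathcal I$ and some fixed outlier values, the section of $\mathcal E$ has $\mu$-probability at least $1/4$. The lemma provides exchangeable CNA inliers with marginal $F$ for which $\pr(\mathcal E)\geq\eps/4>\delta$.
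\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Write $\vee$ and $\wedge$ for the pointwise maximum and minimum of distribution functions. We first show that
\begin{equation}\label{eq:lattice}
D_\downarrow(M\vee F\|F)\leq D_\downarrow(M\|F),\qquad D_\uparrow(M\wedge F\|F)\leq D_\uparrow(M\|F).
\end{equation}
Let $\psi$ be non-increasing. For each component $(a,b)$ of the open set $\{M<F\}$, replace $\psi$ on $(a,b]$ by its $F$-average over $(a,b)$. The new function $\tilde\psi$ is non-increasing, and $\int\e^{\tilde\psi}dF\leq\int\e^\psi dF$ by Jensen's inequality. The law $M\vee F$ is obtained from $M$ by moving mass within each $(a,b]$. It agrees with $F$ on $(a,b)$, and $\tilde\psi(b)\geq\psi(b)$ when $b$ is finite. Hence
\[
\int\tilde\psi\,dM=\int\tilde\psi\,d(M\vee F)\geq\int\psi\,d(M\vee F).
\]
This proves the first inequality in \eqref{eq:lattice}, and the second follows by reflection.

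Let $\mathcal C_1=\inf_A\max\{D_\uparrow(A\|F),D_\downarrow(A\|G)\}$ and $\mathcal C_2=\inf_B\max\{D_\downarrow(B\|F),D_\uparrow(B\|G)\}$. Given $A$ and $B$, the distribution function $M=(A\wedge F)\vee(B\wedge G)$ satisfies
\[
A\wedge F\leq M\leq B\vee F,\qquad B\wedge G\leq M\leq A\vee G .
\]
Now $D_\downarrow$ increases, and $D_\uparrow$ decreases, with the distribution function in its first argument. So \eqref{eq:lattice} gives $\mathcal C\leq\max(\mathcal C_1,\mathcal C_2)$.

Let $0<r<\mathcal C$. By reflection, we may assume that $r<\mathcal C_1$. Let $\mathcal H$ be the convex set of functions $\alpha\psi+(1-\alpha)\chi$, where $\alpha\in[0,1]$, $\psi$ is non-decreasing, $\chi$ is non-increasing, both are bounded and continuous, and
\[
\int\e^\psi dF\leq1,\qquad\int\e^\chi dG\leq1 .
\]
Continuous functions suffice in the definition of $D$, since a bounded monotone function is approximated from above, off a countable set, by its one-sided moving averages. Thus $\sup_{h\in\mathcal H}\int h\,dA\geq\mathcal C_1$ for every law $A$ on $\R$. This supremum is infinite for a law on $[-\infty,\infty]$ that charges an endpoint. The minimax theorem, on the compact set of laws on $[-\infty,\infty]$, yields $h\in\mathcal H$ with $h\geq r$ everywhere. Consequently, every sample satisfies $\sum_i\psi(X_i)\geq nr$ or $\sum_i\chi(X_i)\geq nr$. By \eqref{eq:product}, these events have probability at most $\e^{-nr}$ under $F$ and under $G$ respectively. This proves the claim on monotone tests.

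Conversely, let $r>\mathcal C$, and choose $M$ with $D(M\|F),D(M\|G)<r$. Using truncations of $-\frac12\log F$ and $-\frac12\log(1-F)$ as test functions shows that $\log(1/d_F)$ is $M$-integrable. So is $\log(1/d_G)$. The closed interval $A_n=\{d_F,d_G\geq1/n\}$ therefore satisfies $M(\R\setminus A_n)=o(1/\log n)$. Let $x_i$ be the quantile of order $(i-1/2)/n$ of $M(\cdot\,|\,A_n)$. By Lemma~\ref{lem:stable}(c), $\ell_F(x)$ and $\ell_G(x)$ are less than $nr$ for large $n$. Apply Proposition~\ref{prop:minimax} to $\mathcal F=\{F,G\}$, with $T(F)=0$, $T(G)=1$ and $\kappa$ enlarged beyond $r$ (the case $F=G$ is trivial). It gives $e_n\geq\exp\{-(\sqrt{nr}+C_\kappa\log n)^2\}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pwm}]
For large $n$, the laws in $\mathcal F_n$ are $(2\kappa+1)$-regular. By Proposition~\ref{prop:minimax}, it suffices to prove that $\omega(t)=(\sigma_++\sigma_-+o(1))\rho$ when $t\sim\log(1/\delta_n)$, where $\rho=\sqrt{2t/n}=o(a_n)$.

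If $B_{k,m}$ is a primitive of $b_{k,m}$, then $\theta_{k:m}(G)-\theta_{k:m}(F)=\int(B_{k,m}(F)-B_{k,m}(G))\,dz$. By the mean value theorem, uniformly over $F,G\in\mathcal F_n$,
\begin{equation}\label{eq:expand}
T(G)-T(F)=\int J(F_0)(F-G)\,dz+o\Big(\int|F-G|\,dz\Big).
\end{equation}
Let $\psi_\pm^\eta$ be primitives of $J_\pm(F_0)\mathbf 1_{\{d_{F_0}\geq\eta\}}$. They are bounded and non-decreasing. The integrability assumption implies that $F_0$ has a finite variance, so their standard deviations $\sigma_\pm^\eta$ under $F_0$ tend to $\sigma_\pm$ as $\eta\to0$.

\emph{Upper bound.} Let $F$ and $G$ be $t$-compatible with $x$. For a half-line $A$, optimizing over the test functions $\lambda\mathbf 1_A$ gives $(\sqrt{M_x(A)}-\sqrt{F(A)})^2\leq t/n$, and likewise for $G$. It follows that $|F-G|\leq4\rho\sqrt{d_{F_0}}$ once $a_n\leq1/2$.

Let $\psi$ be bounded and monotone, with standard deviation $\varsigma>0$ under $F_0$. The test functions $\pm\rho\psi/\varsigma$ and a second-order expansion of the log-Laplace transform give $|\int\psi\,d(M_x-F)|\leq(\varsigma+o(1))\rho$, uniformly in $F$. Hence $|\int\psi\,d(G-F)|\leq(2\varsigma+o(1))\rho$, which is also true if $\varsigma=0$. Integrating by parts in \eqref{eq:expand}, we obtain
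\[
|T(G)-T(F)|\leq2\rho\Big(\sigma_+^\eta+\sigma_-^\eta+2\|J\|_\infty\int_{\{d_{F_0}<\eta\}}\sqrt{d_{F_0}}\,dz+o(1)\Big).
\]
Let $n\to\infty$, and then $\eta\to0$.

\emph{Lower bound.} Let $q_\pm$ be $\psi_\pm^\eta$ centred and standardized under $F_0$, or zero if $\sigma_\pm^\eta=0$. The functions $\Gamma_\pm(z)=\int_z^\infty q_\pm\,dF_0$ are non-negative, and integration by parts gives $\int J_\pm(F_0)\Gamma_\pm\,dz\geq\sigma_\pm^\eta$. For $j\geq1$, put
\[
\Lambda=\min\{1,jJ_+(F_0)\}\,\Gamma_+-\min\{1,jJ_-(F_0)\}\,\Gamma_- .
\]
This is a Lipschitz function of $F_0$, with $-\Gamma_-\leq\Lambda\leq\Gamma_+$. By monotone convergence, the limit of $\int J(F_0)\Lambda\,dz$ as $j\to\infty$ is at least $\sigma_+^\eta+\sigma_-^\eta$.

Fix $c\in(0,1)$. For large $n$, the functions $F=F_0+c\rho\Lambda$ and $G=F_0-c\rho\Lambda$ are distribution functions in $\mathcal F_n$. Each lies between two distribution functions whose densities with respect to $F_0$ have the form $1\pm c\rho q$, with $q\in\{q_+,q_-\}$. For monotone $\psi$, replacing $F$ by one of its two bounds decreases $\int\e^\psi dF$. Therefore
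\[
D(F_0\|F)\leq\max_{\pm,q}\Big\{-\int\log(1\pm c\rho q)\,dF_0\Big\}\leq(c^2+o(1))\,t/n ,
\]
and likewise for $G$. Take $x_i=F_0^{-1}((i-1/2)/n)$. By Lemma~\ref{lem:stable}(c), $\ell_F(x)$ and $\ell_G(x)$ are at most $(c^2+o(1))t+O(\log n)$, hence less than $t$ for large $n$. By \eqref{eq:expand}, $\omega(t)\geq c\rho(\int J(F_0)\Lambda\,dz+o(1))$. Let successively $n\to\infty$, $j\to\infty$, $\eta\to0$ and $c\to1$.
\end{proof}

\appendix
\section{A lower bound at fixed confidence levels}

The following result needs no relation between $\delta$ and $\log n$. It shows that negative association can hide a perturbation in the centre of the distribution whose mass is that of about $\sqrt{n\log(1/\delta)}$ outliers. The samples constructed here are exchangeable and NA. We do not claim that they are CNA.

\begin{proposition}\label{prop:fixed}
Let $4\leq\log(1/\delta)\leq n$ and $\rho=\sqrt{\log(1/\delta)/n}$. Let $F$ and $G$ have densities with $f/2\leq g\leq2f$, which agree outside an interval $[z_0,z_1]$ such that $F(z_0),1-F(z_1)\geq1/4$. If their total variation distance $v$ is at most $\rho/3$, then there are two exchangeable NA samples, with marginals $F$ and $G$, between which every test has an error probability larger than $\delta$.
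\end{proposition}

\begin{proof}
We may assume that $v>0$. Let $W_1,\dots,W_n$ be i.i.d.\ standard normal variables with average $\bar W$, and let $Z\sim\mathcal N(\rho,1/n)$ be independent of them. Set
\[
Y_i=(W_i-\bar W+Z,\;W_i-\bar W-Z).
\]
For $i\neq j$, the covariances between the coordinates of $Y_i$ and those of $Y_j$ are $0$ or $-2/n$. For two jointly Gaussian vectors with non-positive cross-covariances, bounded non-decreasing functions of the one and of the other have non-positive covariance \citep{JPP83}. This applies to disjoint families of the $Y_i$.

Let $a$ and $b$ be the probabilities that $Y_1$ has signs $(+,-)$ and $(-,+)$. The other two patterns each have probability $(1-a-b)/2$. With $\Phi$ the normal distribution function, $a-b=2\Phi(\rho)-1\geq2\rho/3$. The density of $W_1-\bar W$ is at most $1/\sqrt\pi$, so
\[
b\leq2E\max(-Z,0)/\sqrt\pi\leq1/(2\sqrt n)\leq a-b .
\]
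Put $\alpha=v/(a-b)\leq1/2$, and write $F-G=v(\nu_0-\nu_1)$ with mutually singular laws $\nu_0,\nu_1$ on $[z_0,z_1]$. Let $\nu_-$ and $\nu_+$ be $F$ conditioned to lie below $z_0$ and above $z_1$.

Given the $Y_i$, draw the $X_i$ independently as follows. With probability $\alpha$, use $\nu_-$, $\nu_0$, $\nu_1$ or $\nu_+$ when the signs of $Y_i$ are $(-,-)$, $(+,-)$, $(-,+)$ or $(+,+)$ respectively. Otherwise, use the law $Q$ defined by
\[
(1-\alpha)Q=F-\alpha\Big\{\frac{1-a-b}2(\nu_-+\nu_+)+a\nu_0+b\nu_1\Big\}.
\]
This measure is non-negative. Outside $[z_0,z_1]$, this is because $\alpha/2\leq1/4$. Inside, $|f-g|\leq\min(f,g)$ gives $F\geq2v\nu_0+v\nu_1$ as measures, while $\alpha a\leq2v$ and $\alpha b\leq v$.

The law of $X_i$ is stochastically non-decreasing in $Y_i$. The sample is therefore NA, and it is exchangeable with marginal $F$. Changing the mean of $Z$ to $-\rho$ exchanges $a$ and $b$, and gives the marginal $G$. The law of the sample given $Z$ is the same in both cases. So every test has an error probability at least $\Phi(-\rho\sqrt n)$, which exceeds $\delta$ when $\log(1/\delta)\geq4$.
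\end{proof}

As an example, let $\beta\in(0,1]$, and let $\mathcal F$ consist of the densities on $[0,1]$ with $1/2\leq f\leq2$ and $|f(z)-f(z')|\leq|z-z'|^\beta$. Take $T(F)=f(1/2)$ and $s=0$. For $4\leq\log(1/\delta)\leq n$,
\[
R_{\rm NA}(\delta)\asymp\Big(\frac{\log(1/\delta)}n\Big)^{\beta/(2\beta+2)},
\]
whereas the exponent for i.i.d.\ data is $\beta/(2\beta+1)$.

To see this, let $h=\rho^{1/(\beta+1)}$. Fix a $1$-Lipschitz function $K$ supported in $[-1/4,1/4]$, with $\int K=0$ and $K(0)>0$. The lower bound follows from Proposition~\ref{prop:fixed} with $f=1$ and $g(z)=1+h^\beta K((z-1/2)/h)$. For the upper bound, \eqref{eq:product} gives Hoeffding's inequality for $M_X$ at any fixed point. With probability at least $1-\delta$, the estimator $2\{M_X((1+h)/2)-M_X(1/2)\}/h$ then has error $O(h^\beta+\rho/h)=O(h^\beta)$.

\end{document}
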